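# The Minimax Regret of Adaptive Sampling for Estimating Multiple Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide $n$ samples among $K$ unknown distributions on $l$ symbols so that the largest expected error of their empirical estimates is close to that of an oracle. For the $\ell_1$ distance, Shekhar, Javidi and Ghavamzadeh bounded the regret by $\tilde{\mathcal O}(n^{-3/4})$, with constants that are unbounded over the simplex. We prove that, once $n/K$ exceeds an absolute constant, the minimax regret is
$$\Theta\Big(\frac{Kd}{n\sqrt{\log d}}\Big),\qquad d=\min\{l,\;n/K\},$$
with absolute constants and no assumption on the distributions. In particular, the optimal alphabet-free regret is of order $1/\sqrt{\log(n/K)}$. Our main tool is a general randomized tracking algorithm, which also lowers the regret bound for the separation distance from $\tilde{\mathcal O}(n^{-1/2})$ to $\mathcal O(K/n)$.

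## 1 Introduction

Suppose that a learner may draw $n$ samples in total from $K$ discrete distributions, and is judged by the distribution it estimates worst. An oracle that knows the distributions gives more samples to the harder ones. The learner must discover which ones are hard while it samples, and its excess error is called its regret. We determine the smallest achievable worst-case regret in the $\ell_1$ distance.

Two applications proposed by Shekhar et al. (2019) show why worst-case guarantees matter. **(1) Transition models.** A Markov decision process often has many nearly deterministic transitions, so its distributions lie near the boundary of the simplex. **(2) Text.** When the symbols are words, the alphabet may be larger than the budget.

The problem goes back to Antos et al. (2008) and Carpentier et al. (2011), who estimated means in squared error by forced exploration and by optimism, respectively. Squared-error variants were studied by Talebi and Maillard (2019) for Markov chains and by Kartik et al. (2021) for probability mass functions. Aznag et al. (2026) proved lower bounds for a criterion based on the largest variance-to-count ratio.

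The closest work is that of Shekhar et al. (2019), who extended the optimistic strategy to other distances. Their Theorem 2 bounds the $\ell_1$ regret by $\tilde{\mathcal O}(n^{-3/4})$ for $n$ beyond an instance-dependent threshold. Its leading term is always at least of order $(Kl)^{5/4}n^{-3/4}$, and it diverges as the smallest oracle share tends to zero. For the separation distance with $l\ge3$, their Theorem 5 gives $\tilde{\mathcal O}(n^{-1/2})$, which is the order of the oracle risk itself. Their lower bound concerns the deviation of the sample counts and does not bound the regret. We know of no published improvement of these two regret bounds.

**Contributions.** In Sec. 3 we give a tracking algorithm for homogeneous distances and bound its regret (Theorem 1). In Sec. 4 we obtain regret $\mathcal O(Kd/(n\sqrt{\log d}))$ for $\ell_1$ over the whole simplex (Theorem 2), and regret $\mathcal O(K/n)$ for the separation distance on the interior of the simplex (Theorem 3). In Sec. 5 we show that the $\ell_1$ bound is optimal in $n$, $K$ and $l$ simultaneously (Theorem 4).

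**Technical tools.** The learner has to estimate the expected error of an empirical distribution. Berend and Kontorovich (2013) and Cohen et al. (2020) approximate this quantity within constant factors, whereas we need a small additive error. We treat it as a nonsmooth functional and use the method of approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016). Our estimator uses the classical relation between Laguerre polynomials and Bessel functions. Bessel functions also appear in the smoothed estimators of Orlitsky et al. (2016).

Two further difficulties are specific to allocation. First, the objective has nearly flat stretches, on which a confidence bonus wastes many samples. We use an underestimate instead, and compensate by occasionally multiplying a sample size by a constant. Second, a data-dependent sample size changes the expected loss, an effect familiar from sequential estimation (Woodroofe, 1977). We control it by making each decision from an early portion of the data.

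## 2 Problem Setup

Each arm $i\in[K]$ has an independent stream of i.i.d. samples from a distribution $P_i$ in the simplex $\Delta_l$, where $K,l\ge2$. Let $\hat P_i(t)$ be the empirical distribution of its first $t$ samples. For a distance $D$, put
$$D_i(t)=D(\hat P_i(t),P_i),\qquad \gamma_i(t)=\mathbb E D_i(t),\qquad G_i(t)=t\,\gamma_i(t).$$
We drop $i$ when a single arm is under discussion.

**Choice of the Distance Measure.** We assume that $D(Q,P)=\Phi(Q-P)\in[0,2]$, where $\Phi$ is convex, positively homogeneous of degree one, and may depend on $P$. This covers $D_{\ell_1}(Q,P)=\sum_j|q_j-p_j|$ and the separation distance $D_s(Q,P)=\max_j(1-q_j/p_j)$. The process $W_t=t(\hat P(t)-P)$ is a martingale and $\hat P(t)$ is a reverse martingale. By Jensen's inequality,
$$G\text{ is non-decreasing and }\gamma\text{ is non-increasing.}\tag{1}$$

**Allocation Scheme and Regret.** A scheme $\mathcal A$ pulls $n$ arms sequentially, using past observations and internal randomness, and pulls each arm at least once. With final counts $(T_i)$, its regret is
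$$\mathcal R_n(\mathcal A,D)=\max_i\mathbb E D_i(T_i)-\gamma_n^*,\qquad \gamma_n^*=\min_{t_1+\dots+t_K=n}\ \max_i\gamma_i(t_i).$$
The minimum is over positive integers. We write $\gamma^*=\gamma_n^*$ and let $(T_i^*)$ be a minimizer. This is the criterion of Shekhar et al. (2019), except that we allow randomized schemes and they allow a fractional oracle.

The choice of oracle does not affect our results. Under any non-increasing interpolation of the $\gamma_i$, the fractional value lies in $[\gamma^*_{n+K},\gamma^*_n]$. Multiplying an allocation of $n+K$ samples by $(n-K)/(n+K)$ and rounding up shows, by (1), that $\gamma_n^*-\gamma_{n+K}^*\le4K/n$.

**Notations.** Let $m=n/K$ and $A=64$. For a scale $d\ge1$, define
$$L=\log(ed),\qquad \delta=\frac d{\sqrt L},\qquad a=\frac dL,\qquad \omega(y)=\frac{\min\{y,d\}}{\sqrt L}.$$
We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\mathrm{sd}$ for its standard deviation. Statements involving $q$ hold for every $q\ge2$. Positive constants $c,C,C_q$ may change between occurrences. Each arm has an independent random seed, and $\mathcal F_s$ is generated by this seed and the arm's first $s$ samples.

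## 3 General Tracking Problem

We first isolate the properties of a distance that the analysis needs.

**Definition 1.** A distance $D$ is *regular at scale $d$* on a family $\mathcal P$ if each $P\in\mathcal P$ has numbers $c_P\ge0$ and $v\in[0,1]$ such that the following hold for all integers $1\le s\le t$, with constants common to the family.

- **(R1)** $|G(t)-c_P\sqrt t|\le Cd$.
- **(R2)** $G(t)\le C\sqrt{t/s}\,\big(G(s)+\sqrt{d\,G(s)}\big)$.
- **(R3)** $G(t)-G(At)/A\ge c\min\{G(t),G(t)^2/d\}-C$.
- **(R4)** $\gamma(s)-\gamma(t)\ge c\sqrt v\,(s^{-1/2}-t^{-1/2})-Ca/s$.
- **(R5)** $\mathrm{sd}\big(\mathbb E[D(t+1)-D(t)\mid\mathcal F_{\lfloor t/2\rfloor}]\big)\le C\sqrt v\,t^{-3/2}$.
- **(R6)** There are $\mathcal F_{\lfloor t/(2A)\rfloor}$-measurable statistics $\hat G(t)$, computed without knowledge of $P$, and numbers $\bar G(t)$ such that, for all $k\ge0$,
$$|\bar G(t)-G(t)|\le C_1\big(\omega(G(t))+a\big),\qquad \Big\|\max_{2^k\le t<2^{k+1}}|\hat G(t)-\bar G(t)|\Big\|_q\le C_q\,d^{3/5}.$$

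**Randomized Tracking Algorithm.** Let $\Psi(y)=y+C_1\omega(y)$ for $y\in\mathbb R$, and let $b=B\delta$ for a constant $B\ge1$. For each arm put $Y(1)=\delta$ and
$$Y(t)=\max\{\delta,\ \Psi^{-1}(\hat G(t)-C_1a)-2a\}\qquad(t\ge2).$$
The arm's *index* is
$$U(0)=\infty,\qquad U(t)=\max\Big\{\min_{s\le t}\frac{Y(s)}s,\ \frac bt\Big\}+\frac at .$$

**Algorithm 1** (for $n\ge2K$).

1. *Plan.* Start with all $\tau_i=0$. Repeat $n$ times: add one to the $\tau_i$ with the largest $U_i(\tau_i)$, breaking ties by arm number. Keep the number of samples actually drawn from arm $i$ equal to $\lfloor\tau_i/(2A)\rfloor$. At the end, set $\rho=\max_iU_i(\tau_i)$.
2. *Randomize.* Independently for each arm, set $N_i=A\tau_i$ with probability $\alpha_i=b/(\rho\tau_i)$, and $N_i=\tau_i$ otherwise.
3. *Rescale.* Put $\theta=(n-K)/\sum_kN_k$. By any fixed rule, choose integers $T_i\in[\lceil\theta N_i\rceil,N_i]$ with sum $n$. Sample each arm $i$ until it has $T_i$ samples.

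The indices are decreasing, so Step 1 gives $\tau_i\ge1$ and
$$U_i(\tau_i)\le\rho\le U_i(\tau_i-1),\qquad \rho=\min_{\sum t_i\le n}\max_iU_i(t_i)\le2b.\tag{2}$$
In particular $\alpha_i\le1$. Step 3 is feasible because $\sum\lceil\theta N_i\rceil\le n\le\sum N_i$ and $1/(2A)\le\theta<1$.

**Theorem 1.** *Let $D$ be regular at scale $d$ on $\mathcal P$. There are constants $B$ and $C$, depending only on those in Definition 1, such that Algorithm 1 has regret at most $CKd/(n\sqrt L)$ for all $n\ge2K$ and all $P_1,\dots,P_K\in\mathcal P$.*

*Proof Outline.* Given the data of the other arms, $\tau_i$ and $\rho$ are concentrated. We use this to show that the gain from Step 2 pays for both the estimation error and the effect of optional stopping, so that $\mathbb ED_i(N_i)\le\mathbb E\rho$. We then show that $\mathbb E\rho\le\gamma^*+CKb/n$, and that Step 3 costs at most another $CKb/n$. The details are in Appendix A.

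## 4 Adaptive Allocation Algorithms

We now verify Definition 1 for the two distances.

### 4.1 Adaptive Allocation for $\ell_1$-Distance

All constants for this distance are absolute, apart from the dependence of $C_q$ on $q$. The proofs are in Appendix B.

**Lemma 1.** *On $\Delta_l$, the distance $D_{\ell_1}$ satisfies (R1)–(R5) with $d=l$.*

The factor $\sqrt{\log d}$ comes from the following estimator.

**Lemma 2.** *For every $1\le d\le l$ there are $\mathcal F_{\lfloor t/(2A)\rfloor}$-measurable statistics $\hat G(t)$ such that each $P\in\Delta_l$ has numbers $\bar G(t)$ with*
$$|\bar G(t)-G(t)|\le \frac{C\min\{G(t),l\}}{\sqrt L}+CL,\qquad \Big\|\max_{2^k\le t<2^{k+1}}|\hat G(t)-\bar G(t)|\Big\|_q\le C_q\,d^{1/10}\sqrt{\min\{l,2^k\}}.$$

For $l\le m$, let $\mathcal A_{\ell_1}$ be Algorithm 1 with $d=l$. For $l>m$, let it be the simpler greedy scheme of Appendix B.3, which uses Lemma 2 with $d=m$.

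**Theorem 2.** *For all $n\ge2K$ and all $P_1,\dots,P_K\in\Delta_l$, with $d=\min\{l,n/K\}$,*
$$\mathcal R_n(\mathcal A_{\ell_1},D_{\ell_1})\le \frac{CKd}{n\sqrt{\log d}}.$$

### 4.2 Adaptive Allocation for Separation Distance

As in Shekhar et al. (2019), we work on $\Delta_l^{(\eta)}=\{P:\min_jp_j\ge\eta\}$ for a known $\eta>0$. Their scheme tracks an upper bound on the leading coefficient of $\gamma$. We track the coefficient itself.

**Lemma 3.** *The distance $D_s$ is regular at scale $1$ on $\Delta_l^{(\eta)}$, with constants depending only on $\eta$. One may take $v=1$ and $c_P=\mathbb E\max_j\zeta_j/\sqrt{p_j}$, where the $\zeta_j$ are independent standard normal variables.*

The proof is in Appendix C. Let $\mathcal A_s$ be the resulting instance of Algorithm 1. Theorem 1 gives the following bound.

**Theorem 3.** *For all $n\ge2K$ and all $P_1,\dots,P_K\in\Delta_l^{(\eta)}$, we have $\mathcal R_n(\mathcal A_s,D_s)\le C_\eta K/n$.*

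## 5 Lower Bound

A lower bound on the deviation of the counts does not by itself bound the regret. Fluctuations of the counts can average out, and a scheme can profit from randomizing or from stopping when its error happens to be small. The next theorem covers all such schemes.

**Theorem 4.** *There are absolute constants $c,m_0>0$ with the following property. For all $K,l\ge2$, all $n\ge m_0K$ and every scheme $\mathcal A$, there are $P_1,\dots,P_K\in\Delta_l$ such that*
$$\mathcal R_n(\mathcal A,D_{\ell_1})\ge\frac{cKd}{n\sqrt{\log d}},\qquad d=\min\{l,n/K\}.$$

**Corollary 1.** *For $n\ge m_0K$, up to absolute constant factors,*
$$\inf_{\mathcal A}\sup_{P_1,\dots,P_K\in\Delta_l}\mathcal R_n(\mathcal A,D_{\ell_1})\asymp\begin{cases}\dfrac{Kl}{n\sqrt{\log l}},& l\le n/K,\\[2ex] \dfrac1{\sqrt{\log(n/K)}},& l>n/K.\end{cases}$$

The proof of Theorem 4, in Appendix D, uses the fact that the expected error of a symbol has a corner where its expected count equals one. The corner lets us construct two priors that have different errors but nearly the same law of observations. It also provides a supporting line for the objective, which prevents any gain from randomization. Bounded $d$ is handled separately with Bernoulli arms.

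## 6 Conclusion

We determined the minimax $\ell_1$ regret of adaptive allocation up to absolute constants, and improved the regret bound for the separation distance. The lower bound is a worst-case statement and does not exclude faster rates on a fixed instance. Two questions remain: **1)** whether Theorem 3 is optimal, and **2)** how to extend the method to $\ell_2^2$ and smooth $f$-divergences, which are not homogeneous of degree one and are not treated here.

## Appendix A. Proof of General Tracking Theorem (Theorem 1)

Put $\sigma=d^{2/3}$. We repeatedly use that $1\le a\le\delta\le b$, that $\omega(y)\ge a$ for $y\ge\delta$, and that $\sigma$ times any fixed power of $L$ is $\mathcal O(a)$. In A.1–A.3, the constants $c,C,C_q$ do not depend on $B$.

### A.1 A deterministic version of the index

Fix an arm. Define $y(t)$ and $u(t)$ in the same way as $Y(t)$ and $U(t)$, with $\bar G$ in place of $\hat G$. Put $z(t)=tu(t)$ and $\xi(t)=t|U(t)-u(t)|$.

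**Lemma 4.** *For $1\le s\le t$:*

1. $\|\xi(t)\|_q\le C_q\sigma$.
2. $b\le z(t)\le\max\{G(t)-a,\,b+a\}$ *and* $G(t)\le z(t)+C\omega(z(t))$.
3. $z(t)\le C\sqrt{Lt/s}\;z(s)$ *and* $\sqrt{vt}\le Cz(t)$.
4. $u(s)-u(t)\ge\max\big\{a(1/s-1/t),\ c\sqrt v(s^{-1/2}-t^{-1/2})-C\omega(z(s))/s\big\}$.

*Proof.* The map $\Psi^{-1}$ is increasing and 1-Lipschitz. Hence $|Y-y|\le|\hat G-\bar G|$, and (R6) gives
$$\delta\le y\le\max\{\delta,G-2a\},\qquad G\le y+C(\omega(G)+a).$$
This also holds at $t=1$, since $G(1)\le2$. As $\omega(G)\le\delta\le y$, we get $G\le Cy$, and so $\omega(G)\le C\omega(y)$. Together with (R2), this yields
$$G(s)\le y(s)+C\omega(y(s)),\qquad y(t)\le C\sqrt{t/s}\big(y(s)+\sqrt{d\,y(s)}\big)\le C\sqrt{Lt/s}\;y(s).\tag{3}$$

*Part 1.* Let $\Xi=\max_{s\le t}(s/t)^{1/4}|Y(s)-y(s)|$. Summing (R6) over dyadic blocks gives $\|\Xi\|_q\le C_qd^{3/5}$. Let $s\le t$ minimize $Y(s)/s$, and put $r=t/s$. By (3),
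$$rY(s)\le Y(t)\le C\sqrt{Lr}\,\big(Y(s)+r^{1/4}\Xi\big).$$
Since $Y(s)\ge\delta$, we obtain $r\le CL^2(1+\Xi/\delta)^4$. The same bound holds for a minimizer of $y(s)/s$. The two minima differ by at most the larger value of $|Y(s)-y(s)|/s$ at these two minimizers. Therefore $\xi(t)\le CL^{5/2}(1+\Xi/\delta)^5\,\Xi$, which has the stated moments.

*Part 2.* The bounds on $z(t)$ follow from $b\le z(t)\le\max\{y(t),b\}+a$. Now let $s\le t$ minimize $y(s)/s$, and put $r=t/s$ and $y=y(s)$. Then $ry\le y(t)\le C\sqrt r(y+\sqrt{dy})$. Considering $y\ge d$ and $y<d$ separately gives $r\min\{y,d\}\le Cd$, and hence $r\omega(y)\le C\omega(ry)$. By (1) and (3),
$$G(t)\le rG(s)\le ry+C\omega(ry).$$
Finally, $ry\le z(t)$.

*Part 3.* For the first claim, combine $z(t)\le G(t)+2b$ with (R2), $G(s)\le Cz(s)$ and $d\le\sqrt L\,z(s)$. For the second, let the larger time in (R4) tend to infinity. This gives $\sqrt{vt}\le C(G(t)+a)\le Cz(t)$.

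*Part 4.* The first bound follows from the definition of $u$. For the second, put $M(t)=\max\{G(t),b\}$. By part 2,
$$u(s)-u(t)\ge M(s)/s-M(t)/t-C\omega(z(s))/s .$$
If $M(t)=G(t)$, apply (R4). Otherwise $z(t)\le2b$, so $b\ge c\sqrt{vt}$ by part 3. Then $M(s)/s-M(t)/t\ge b(1/s-1/t)\ge c\sqrt v(s^{-1/2}-t^{-1/2})$. ∎

### A.2 Concentration of the planned allocation

Fix an arm $i$ and write $\tau=\tau_i$. In A.2 and A.3, **condition on the streams and seeds of all other arms**.

Let $(t_0,\rho_0)$ be the value of $(\tau,\rho)$ when Step 1 is run with $u$ in place of this arm's index. These numbers are deterministic, and $u(t_0)\le\rho_0\le u(t_0-1)$. Define
$$z_0=\rho_0t_0,\qquad w=\omega(z_0),\qquad \epsilon=\min\{1,\,w/\sqrt{vt_0}\}.$$
Then $w\ge a$ and $\epsilon\ge t_0^{-1/2}$. Lemma 4(3) gives $w/z_0\le C\epsilon$. Also put
$$\mathrm{dev}(t)=\max\{t/t_0,\,t_0/t\}-1,\qquad \pi(t)=\mathbb P\big(\mathbf 1\{\tau\le t\}\ne\mathbf 1\{t_0\le t\}\big).$$

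**Lemma 5.**

1. $\pi(t)\le C_q(1+\mathrm{dev}(t)/\epsilon)^{-q}$ *for all* $t\ge1$.
2. $\|\rho-\rho_0\|_q+\|(u(\tau)-\rho_0)_+\|_q\le C_q\sigma/t_0$.
3. $\|\mathrm{dev}(\tau)\|_q+\|\rho/\rho_0-1\|_q\le C_q\epsilon$ *and* $\|\rho_0/\rho\|_q\le C_q$.

*Proof.* If $\tau>t_0$, some other arm has a smaller count than in the deterministic run. Then (2), applied to both runs, gives $\rho_0\le\rho\le U(\tau-1)$. Similarly, $\tau<t_0$ gives $U(\tau)\le\rho\le\rho_0$. If $\tau=t_0$, all counts agree. Consequently,
$$|\rho-\rho_0|\le\max_{t\in\{t_0-1,t_0\},\ t\ge1}\xi(t)/t,\tag{4}$$
and on the event defining $\pi(t)$,
$$\xi(t)\ge\begin{cases}t\,(u(t_0)-u(t)),&t\ge t_0,\\ t\,(u(t)-u(t_0-1)),&t<t_0.\end{cases}\tag{5}$$

*Part 1.* For $t\ge t_0$, the right side of (5) is at least $a\,\mathrm{dev}(t)$.

For $t<t_0$, put $r=(t_0-1)/t$ and suppose $r\ge2$. The right side equals $z(t)-z(t_0-1)/r$ and is at least $a/2$. If $r$ exceeds a large multiple of $L$, Lemma 4(3) shows that it is also at least $cz(t_0-1)/\sqrt{Lr}$. On $\{\tau\le t\}$ we have $b\le tU(t)\le z(t_0-1)/r$. Thus for every $r\ge2$, this event implies $\xi(t)\ge ca\sqrt{r/L}\ge c\sigma\sqrt r$.

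Markov's inequality and Lemma 4(1) now give, for all $t$,
$$\pi(t)\le C_q(1+\mathrm{dev}(t))^{-q}.\tag{6}$$

This proves part 1 when $\epsilon=1$, so assume $\epsilon<1$. For $t\le t_0$ we have $z(t)\le\max\{G(t_0),2b\}\le Cz_0$. By Lemma 4(4) and $\epsilon t_0\ge1$, the right side of (5) is therefore at least $w(c\,\mathrm{dev}(t)/\epsilon-C)$ for $t_0/2\le t\le2t_0$. Markov's inequality proves part 1 in this range. Since $\pi$ is monotone on each side of $t_0$, we also get $\pi(t)\le C_q\epsilon^q$ outside the range. The geometric mean of this bound and (6), both with exponent $2q$, completes the proof.

*Part 2.* The first term is bounded by (4). For $x>0$, let $t_x$ be the largest $t\ge1$ with $u(t)>\rho_0+x$. If there is none, the probability below is zero. Otherwise $t_x<t_0$, and
$$\{u(\tau)>\rho_0+x\}=\{\tau\le t_x\}\subseteq\{\xi(t_x)\ge xt_x\}.$$
Using (6), we get
$$\mathbb P(u(\tau)>\rho_0+x)\le C_q\min\Big\{\frac{\sigma}{xt_x},\frac{t_x}{t_0}\Big\}^{2q}\le C_q\Big(\frac\sigma{xt_0}\Big)^q .$$
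Since $q$ is arbitrary, integrating the tail proves the claim.

*Part 3.* The first bound follows from parts 1 and 2, $\epsilon t_0\ge1$ and $\sigma/z_0\le C\epsilon$. Since $\rho\ge b/\tau$, we have $\rho_0/\rho\le1+|\rho-\rho_0|\tau/b$. The last bound now follows by Cauchy–Schwarz. ∎

### A.3 The effect of randomization

**Lemma 6.** *If $B$ is a sufficiently large constant, then $\mathbb ED(N_i)\le\mathbb E\rho$ and $\mathbb E[D(A\tau)/\rho]\le C$.*

*Proof.* Write $\alpha=\alpha_i$ and $\bar D=D-\gamma$. We bound the contributions of $\bar D$ and $\gamma$ separately.

*Optional stopping.* Let $N\in\{\tau,A\tau\}$, and let $V$ be a bounded function of $(\rho,\tau)$. The event $\{\tau\le t\}$, and the values of $\rho$ and $\tau$ on it, are determined by $U(1),\dots,U(t)$. Thus $V\mathbf 1\{N\le t\}$ is $\mathcal F_{\lfloor t/2\rfloor}$-measurable. We obtain
$$\begin{aligned}|\mathbb E[V\bar D(N)]|&\overset{(a)}=\Big|\sum_{t\ge1}\mathbb E\big[V\mathbf 1\{N\le t\}(\bar D(t+1)-\bar D(t))\big]\Big|\\ &\overset{(b)}\le C\sqrt v\sum_{t\ge1}t^{-3/2}\,\mathrm{sd}(V\mathbf 1\{N\le t\})\\ &\overset{(c)}\le C\sqrt{v/t_0}\,\big(\epsilon\|V\|_4+\mathrm{sd}(V)\big).\end{aligned}\tag{7}$$
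Here **(a)** is a telescoping sum, valid because $N$ is bounded and $\mathbb E|\bar D(t)|\to0$ by (R1). Step **(b)** uses (R5) and the fact that the increments of $\bar D$ are centered. For **(c)** with $N=\tau$, use
$$\mathrm{sd}(V\mathbf 1\{\tau\le t\})\le\|V\|_4\,\pi(t)^{1/4}+\mathrm{sd}(V)\mathbf 1\{t\ge t_0\}$$
and the bound $\sum_tt^{-3/2}\pi(t)^{1/4}\le C\epsilon/\sqrt{t_0}$ from Lemma 5(1). For $N=A\tau$, replace $t$ by $\lfloor t/A\rfloor$ in the last display.

Next, $|\alpha-b/z_0|=\alpha|1-\rho\tau/z_0|$, so $\mathrm{sd}(\alpha)\le C\epsilon$ by Lemma 5(3). Applying (7) with $V=1-\alpha$ and $V=\alpha$ gives
$$|\mathbb E\bar D(N_i)|=\big|\mathbb E[(1-\alpha)\bar D(\tau)+\alpha\bar D(A\tau)]\big|\le C\epsilon\sqrt{v/t_0}\le Cw/t_0.\tag{8}$$

*The gain from Step 2.* Put $\bar\rho=\max\{\rho,u(\tau)\}$ and $Z=\bar\rho\tau$. Then $Z\ge b$, $\alpha\ge b/Z$ and $G(\tau)\le Z+C\omega(Z)$. We claim that, for large $B$,
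$$G(\tau)-\alpha\big(G(\tau)-G(A\tau)/A\big)\le Z-cB\,\omega(Z).$$
If $G(\tau)\le Z/2$, this follows from (1) and $B\omega(Z)\le b\le Z$. Otherwise, (R3) shows that the subtracted term is at least
$$c\,(b/Z)\min\{Z,Z^2/d\}-C=cB\omega(Z)-C,$$
and the claim follows since $\omega(Z)\ge1$.

Divide the claim by $\tau$ and take expectations. Lemma 5(2) gives $\mathbb E\bar\rho\le\mathbb E\rho+Cw/t_0$. By Jensen's inequality and Lemma 5(3),
$$\mathbb E\frac{\omega(Z)}\tau\ge\frac w{t_0}\,\mathbb E\min\Big\{\frac\rho{\rho_0},\frac{t_0}\tau\Big\}\ge\frac{cw}{t_0}.$$
Together with (8), this gives $\mathbb ED(N_i)\le\mathbb E\rho+(C-cB)w/t_0$, which proves the first assertion.

For the second, we have $\gamma(A\tau)\le\gamma(\tau)\le Cu(\tau)$, and $\mathbb E[u(\tau)/\rho]\le C$ by Lemma 5. Moreover, (7) with $V=1/\rho$ gives $|\mathbb E[\bar D(A\tau)/\rho]|\le C\sqrt{vt_0}/z_0\le C$. ∎

We now fix $B$ and remove the conditioning. Lemma 6 remains true after averaging.

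### A.4 The level reached by the plan

**Lemma 7.** $\mathbb E\rho\le\gamma^*+CKb/n$.

*Proof.* Fix $x\in(\gamma^*,2b]$ and put $t_i=\lceil\max\{T_i^*\gamma^*,3b\}/x\rceil$. By (1), $G_i(t)\le xt$ for all $t\ge t_i$. For such $t$, write $\beta=x(t-t_i)$. Lemma 4(2) gives
$$xt-z_i(t)\ge\min\{xt-G_i(t)+a,\ \beta+b\}\ge a .$$
Applying (R1) at $t_i$ and at $t$ gives $G_i(t)\le x\sqrt{tt_i}+Cd\sqrt{t/t_i}$. Therefore
$$xt-G_i(t)\ge\beta/2-Cd\sqrt{1+\beta/\delta}.$$
This is at least $\beta/4$ when $\beta$ exceeds a large multiple of $d\sqrt L=aL^{3/2}$. Hence $xt-z_i(t)\ge c\beta/L^{3/2}$ for every $t\ge t_i$, and Lemma 4(1) gives $\mathbb P(U_i(t)>x)\le C(\delta/\beta)^3$.

Let $t_i+S_i$ be the first $t\ge t_i$ with $U_i(t)\le x$. The last bound implies $\|xS_i\|_2\le C(\delta+x)\le Cb$. If $\rho>x$, then $\sum_i(t_i+S_i)>n$ by (2), and so
$$n(x-\gamma^*)\le\sum_i(5b+xS_i).$$
Thus $\mathbb P(\rho>x)\le\min\{1,\,C(Kb/n)^2(x-\gamma^*)^{-2}\}$. Integrating over $x$ proves the lemma. ∎

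### A.5 Proof of Theorem 1

Condition on everything observed in Steps 1 and 2. The unobserved samples remain i.i.d., so the conditional mean of $\Phi(W_t)$ is non-decreasing for $t\ge\tau_i/(2A)$. Since $\theta N_i\le T_i\le N_i$ and $\tau_i\le N_i\le A\tau_i$, we obtain
$$\mathbb ED_i(T_i)\le\mathbb E\big[D_i(N_i)/\theta\big]\le\mathbb ED_i(N_i)+A\,\mathbb E\big[D_i(A\tau_i)(1/\theta-1)\big].$$
Given all streams and seeds, the mean of $1/\theta-1$ is $(K+(A-1)Kb/\rho)/(n-K)$. Lemmas 6 and 7 therefore give
$$\mathbb ED_i(T_i)\le\mathbb E\rho+CKb/n\le\gamma^*+CKb/n .\qquad∎$$

## Appendix B. Analysis for $\ell_1$ loss

Fix $P$. For a symbol $j$, put $v_j=p_j(1-p_j)$ and $g_j(t)=\mathbb E|\mathrm{Bin}(t,p_j)-tp_j|$. Then $G=\sum_jg_j$, and each $g_j(t)/t$ is non-increasing. We take $v=\sum_jv_j$ and $c_P=\sum_j\sqrt{2v_j/\pi}$.

### B.1 Proof of Lemma 1

We first prove two estimates. With $\lambda=tv_j$,
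$$\tfrac12\min\{\lambda,\sqrt\lambda\}\le g_j(t)\le\min\{2\lambda,\sqrt\lambda\},\qquad \big|g_j(t)-\sqrt{2\lambda/\pi}\big|\le C\min\{1,\lambda^{-1/2}\}.\tag{9}$$
Let $X$ be the centered binomial variable. The upper bounds on $\mathbb E|X|$ follow from the triangle and Cauchy–Schwarz inequalities. The lower bound follows from Hölder's inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$ and $\mathbb EX^4\le3\lambda^2+\lambda$.

For the second estimate we may assume $\lambda\ge1$. Let $\chi$ be the characteristic function of $X$. Then $|\chi(u)|\le e^{-\lambda(1-\cos u)}$, and
$$\mathbb E|X|-\sqrt{2\lambda/\pi}=\frac2\pi\int_0^\infty\frac{e^{-\lambda u^2/2}-\operatorname{Re}\chi(u)}{u^2}\,du .$$
Fix a small absolute constant $u_0$. Summing over periods shows that $u\ge u_0$ contributes $\mathcal O(\lambda^{-1/2})$. For $u\le u_0$, the real and imaginary parts of $\log\chi(u)$ are $-\lambda u^2/2+\mathcal O(\lambda u^4)$ and $\mathcal O(\lambda u^3)$. The numerator is therefore $\mathcal O(e^{-\lambda u^2/4}(\lambda u^4+\lambda^2u^6))$, and this range also contributes $\mathcal O(\lambda^{-1/2})$.

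**(R1) and (R2).** The first follows by summing (9). For the second, (9) gives $g_j(t)\le\sqrt{t/s}\,(2g_j(s)+\sqrt{2g_j(s)})$. Sum over $j$ and apply Cauchy–Schwarz.

**(R3).** If $\lambda\ge1/4$, then $g_j(At)/A\le\sqrt\lambda/8\le g_j(t)/2$. If $\lambda<1/4$, put $p=\min\{p_j,1-p_j\}$, so that $tp<1/2$. For $t'\le2t$ we have $g_j(t')=2t'p(1-p)^{t'}$. Hence
$$g_j(t)-g_j(At)/A\ge g_j(t)-g_j(2t)/2\ge c(tp)^2.$$
In both cases the difference is at least $c\min\{g_j(t),g_j(t)^2\}$. Either the symbols with $g_j(t)\ge1$ or the remaining symbols carry half of $G(t)$. Summing, with Cauchy–Schwarz in the latter case, gives (R3).

**(R4).** Let $S=\{j:sv_j\ge\sqrt l\}$. Apply (9) to the symbols in $S$ and monotonicity to the others:
$$\gamma(s)-\gamma(t)\ge\sum_{j\in S}\sqrt{2v_j/\pi}\,(s^{-1/2}-t^{-1/2})-Cl^{3/4}/s .$$
Now use $\sum_{j\in S}\sqrt{v_j}\ge\sqrt v-l^{3/4}/\sqrt s$ and $l^{3/4}\le Ca$.

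**(R5).** We have
$$D(t+1)-D(t)=\frac{\Phi(W_{t+1})-\Phi(W_t)}{t+1}-\frac{\Phi(W_t)}{t(t+1)}.\tag{10}$$
Given $\mathcal F_t$, the mean increment of $|W_{t,j}|$ lies in $[0,2v_j]$. It vanishes unless $p_j-1<W_{t,j}<p_j$, which allows at most one value of the count of $j$. Its conditional mean given $\mathcal F_{\lfloor t/2\rfloor}$ is thus a fixed multiple, at most $2v_j$, of a point probability of $\mathrm{Bin}(\lceil t/2\rceil,p_j)$. By Fourier inversion, neighboring point probabilities differ by at most $\int_{-\pi}^{\pi}|u|e^{-ctv_ju^2}du\le C/(tv_j)$.

Changing one of the first $\lfloor t/2\rfloor$ samples changes two counts by one, and changes $\Phi(W_t)$ by at most $2$. So it changes the conditional mean of (10) by at most $C/t^2$. An independent replacement differs from the original sample with probability $v$. The Efron–Stein inequality now bounds the variance by $Cv/t^3$. ∎

### B.2 Proof of Lemma 2

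**The Poisson error function.** Let $g(\lambda)=\mathbb E|\mathrm{Poi}(\lambda)-\lambda|$. A telescoping sum gives
$$g(\lambda)=\lambda h(\lambda),\qquad h(\lambda)=2e^{-\lambda}\lambda^{\lfloor\lambda\rfloor}/\lfloor\lambda\rfloor!\,.$$
The function $h$ is continuous, with $h'=-h\cdot(\lambda-\lfloor\lambda\rfloor)/\lambda$ between integers. The estimates (9) pass to the Poisson limit. It follows that $h\le2$ is non-increasing, that $|h'(\lambda)|\le C(1+\lambda)^{-3/2}$, and that $g$ is non-decreasing and Lipschitz.

A Bernoulli and a Poisson variable of mean $p$ can be coupled at $L^1$ distance at most $p^2$. Hence
$$|g_j(t)-g(tp_j)|\le tp_j^2,\qquad |g_j(t)-g(tv_j)|\le Ctv_j^2,\tag{11}$$
where the second bound uses the symmetry $p_j\leftrightarrow1-p_j$ and the Lipschitz property of $g$. By (9), we also have $\sum_j\min\{tv_j,1\}\le2\min\{G(t),l\}$. Using (9) when $tv_j\ge L$ and (11) otherwise gives
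$$\Big|G(t)-\sum_jg(tv_j)\Big|\le\frac{C\min\{G(t),l\}}{\sqrt L}+CL.\tag{12}$$

**An estimator from one Poisson count.** Let $X\sim\mathrm{Poi}(\mu)$ and $\kappa\in[512,1024]$. The statistic $\sqrt{2\kappa X/\pi}$ misses $g(\kappa\mu)$ in mean by $\mu R_\kappa(\mu)$, where
$$R_\kappa(\mu)=\kappa h(\kappa\mu)-\sqrt{2\kappa/\pi}\;\mathbb E(X+1)^{-1/2}.$$
We have $|R_\kappa|+|R_\kappa'|\le C(1+\mu)^{-3/2}$ almost everywhere. For $R_\kappa$, use (9) and $0\le\sqrt\mu-\mathbb E\sqrt X\le1/(2\sqrt\mu)$. For its derivative, use the bound on $h'$ and
$$\frac{d}{d\mu}\mathbb E(X+1)^{-1/2}=\mathbb E\big[(X+2)^{-1/2}-(X+1)^{-1/2}\big].$$

We smooth this error in the plane. For $z\in\mathbb R^2$, set
$$H(z)=R_\kappa(|z|^2)\min\{1,(2-|z|/\sqrt L)_+\}.$$
Then $|\nabla H(z)|\le C/(1+|z|^2)$ almost everywhere, and $|H(z)-R_\kappa(|z|^2)|\le C/(\sqrt L(1+|z|^2))$.

Fix a real radial Schwartz function $\phi$ with integral one whose Fourier transform is supported in $|\xi|\le1/2$. Define
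$$F_\kappa(z)=|z|^2\int H(z-y/\sqrt L)\,\phi(y)\,dy .$$
The gradient bound gives
$$|H(z-y/\sqrt L)-H(z)|\le \frac{C|y|(1+|y|^2)}{\sqrt L\,(1+|z|^2)}.$$
Therefore, for $|z|^2=\mu$,
$$|F_\kappa(z)-\mu R_\kappa(\mu)|\le C\min\{\mu,1\}/\sqrt L.\tag{13}$$

Write $F_\kappa(z)=\int\hat F_\kappa(\xi)e^{i\langle z,\xi\rangle}d\xi$. The function $\hat F_\kappa$ is real, radial and supported in $|\xi|\le\sqrt L/2$. Since $H$ is bounded and supported in $|z|\le2\sqrt L$, we have $|\hat F_\kappa|\le\int|F_\kappa|\le CL^2$. Thus
$$\int\sup_\kappa|\hat F_\kappa(\xi)|\,d\xi\le CL^3.\tag{14}$$

For $x\ge0$, the Laguerre polynomials $\mathsf L_k$ and the Bessel function $J_0$ satisfy
$$\mathbb E\,\mathsf L_X(x)=J_0(2\sqrt{\mu x}),\qquad|\mathsf L_k(x)|\le e^{x/2}$$
(Szegő, 1975, Eqs. 5.1.16 and 7.21.3). The circular average of $e^{i\langle z,\xi\rangle}$ is $J_0(|z||\xi|)$. Hence the statistic
$$\psi_\kappa(X)=\sqrt{2\kappa X/\pi}+\int\hat F_\kappa(\xi)\,\mathsf L_X(|\xi|^2/4)\,d\xi$$
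satisfies, by (13),
$$|\mathbb E\psi_\kappa(X)-g(\kappa\mu)|\le C\min\{\mu,1\}/\sqrt L.\tag{15}$$

**The estimator of $G$.** For $2^k\le t<2^{k+1}$, put $s=2^k/512$. Use the seed to draw one variable $J\sim\mathrm{Poi}(s)$ for this block. Split the first $2J$ samples into pairs, and let $X_j$ count the pairs whose first entry is $j$ and whose second entry is not. The $X_j$ are independent $\mathrm{Poi}(sv_j)$ variables. Define
$$\tilde G(t)=\sum_j\psi_{t/s}(X_j),\qquad\bar G(t)=\mathbb E\tilde G(t),\qquad\hat G(t)=\tilde G(t)\,\mathbf 1\{J\le2s\}.$$
Then $\hat G(t)$ uses at most $\lfloor t/128\rfloor$ samples. The bound on $\bar G-G$ follows from (12) and (15).

It remains to bound the fluctuations. We have $\mathbb E|\sqrt X-\mathbb E\sqrt X|^q\le C_q\min\{\mu,1\}$. For $\mu\le1$ this follows from $\mathbb EX^{q/2}\le C_q\mu$, and for $\mu\ge1$ from $|\sqrt X-\sqrt\mu|\le|X-\mu|/\sqrt\mu$. On the support of $\hat F_\kappa$ we also have
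$$|\mathsf L_X(|\xi|^2/4)-1|\le2e^{L/32}\mathbf 1\{X>0\}.$$

Put $S=\min\{l,2^k\}$, so that $S\ge1$ and $\sum_j\min\{sv_j,1\}\le S$. By Rosenthal's inequality, the centered versions of $\sum_j\sqrt{X_j}$ and $\sum_j\mathsf L_{X_j}(|\xi|^2/4)$ have $L^q$ norm at most $C_qe^{L/32}\sqrt S$. These sums do not depend on $t$ within the block. Minkowski's integral inequality and (14) give
$$\Big\|\max_{2^k\le t<2^{k+1}}|\tilde G(t)-\bar G(t)|\Big\|_q\le C_qL^3e^{L/32}\sqrt S\le C_q\,d^{1/10}\sqrt S .$$
Finally, $|\bar G(t)|\le Ct$ by (15), and $\mathbb P(J>2s)\le e^{-s/3}$. The truncation therefore adds at most $C_q$. ∎

### B.3 Proof of Theorem 2

**Case 1: $l\le m$.** Lemmas 1 and 2 verify Definition 1 with $d=l$, since $L\le Ca$. Apply Theorem 1.

**Case 2: $l>m$.** Take $d=m$ and $\epsilon=1/\sqrt L$. Regret is at most $2$, so any scheme works when $m$ is bounded by an absolute constant. Assume that $m$ is large.

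In each round, the scheme pulls the arm whose current count $t$ gives the largest value of
$$U_i(t)=\min_{\sqrt m\le s\le t}\hat G_i(s)/s ,$$
where an empty minimum is $\infty$. Then $T_i\ge\sqrt m$ for every $i$. As in (2), $\rho=\max_iU_i(T_i)$ is the minimum of $\max_iU_i(t_i)$ over $\sum t_i\le n$.

For $t\ge\sqrt m$, Lemma 2 gives $|\bar G_i(t)-G_i(t)|\le C\epsilon t$. Let $\Lambda_i$ be the least integer that is at least $\sqrt m$ and satisfies, for all $t\ge\Lambda_i$,
$$|\hat G_i(t)-\bar G_i(t)|\le\epsilon t\quad\text{and}\quad D_i(t)\le\gamma_i(t)+\epsilon .$$
McDiarmid's inequality gives $\mathbb P(D_i(t)>\gamma_i(t)+\epsilon)\le e^{-t\epsilon^2/2}$. Summing this bound and the fourth-moment bounds of Lemma 2 yields
$$\mathbb P(\Lambda_i>t)\le Cm^{2/5}L^2/t^2\qquad(t\ge\lceil\sqrt m\rceil).$$
Hence $\mathbb E\Lambda_i\le C\sqrt m$. For each fixed $i$, with probability at least $1-C\epsilon$ we have both $\Lambda_i=\lceil\sqrt m\rceil$ and $\sum_k\Lambda_k\le\epsilon n$.

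On this event, the counts $t_k=\max\{\Lambda_k,\lceil(1-\epsilon)T_k^*\rceil\}$ sum to at most $n$. By (1), this gives $\rho\le\gamma^*/(1-\epsilon)+C\epsilon$. On the same event, $D_i(T_i)\le\gamma_i(T_i)+\epsilon\le\rho+C\epsilon$. Since $D_i\le2$, we conclude that $\mathbb ED_i(T_i)\le\gamma^*+C\epsilon$. ∎

## Appendix C. Analysis for Separation Distance

We prove Lemma 3. Constants may depend on $\eta$; note that $l\le1/\eta$.

Here $\Phi(w)=\max_j(-w_j/p_j)$ is Lipschitz. The Gaussian vector $Z_j=\sqrt{p_j}\zeta_j-p_j\sum_k\sqrt{p_k}\zeta_k$ has the covariance of $W_1$, and $\mathbb E\Phi(Z)=c_P$. On the hyperplane $\sum_jw_j=0$, this covariance has eigenvalues in $[\eta,1]$.

**(R1)–(R4).** We use Theorem 1 of Bonis (2020). For centered i.i.d. vectors in $\mathbb R^r$ with identity covariance and finite fourth moment, the Wasserstein-2 distance between $t^{-1/2}\sum_{s\le t}X_s$ and the standard normal law is at most
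$$14\,r^{1/4}\,\big\|\mathbb E[X_1X_1^\top|X_1|^2]\big\|_{HS}^{1/2}\big/\sqrt t .$$
Applied on the hyperplane, it gives $|G(t)-c_P\sqrt t|\le C$, which is (R1). Since $G(t)\ge G(1)=1$ and $c\le c_P\le C$, we get $c\sqrt t\le G(t)\le C\sqrt t$. This gives (R2). Both (R4) and the bound $G(t)-G(At)/A\ge\frac78G(t)-C$ follow from (R1), and the latter gives (R3).

**(R5).** The second term of (10) has $L^2$ norm at most $Ct^{-3/2}$. The increments of $\Phi(W_t)$ are bounded. Their conditional mean is zero unless $|W_{t,j}/p_j-W_{t,k}/p_k|\le2/\eta$ for some $j\ne k$, because otherwise the maximizing coordinate cannot change in one step. Each such difference is a random walk with bounded steps of variance at least $4$. By the Berry–Esseen theorem, the exceptional event has conditional probability at most $C/\sqrt t$ given $\mathcal F_{\lfloor t/2\rfloor}$. This proves (R5).

**(R6).** The formula for $c_P$ is Lipschitz on $[\eta,1]^l$. For $2^k\le t<2^{k+1}$, take the empirical frequencies of the first $\lfloor2^k/(2A)\rfloor$ samples, and replace those below $\eta$ by $\eta$. If there are no samples, use the value $\eta$ throughout. Call the resulting vector $\tilde P$. Then $\hat G(t)=c_{\tilde P}\sqrt t$ and $\bar G(t)=c_P\sqrt t$ satisfy (R6). ∎

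## Appendix D. Deferred Proofs from Section 5

We prove Theorem 4 for $d\ge d_0$ in D.1 and D.2, where $d_0$ is a large absolute constant. In D.3 we prove a lower bound of $c/m$ for all $K,l\ge2$, which covers $d<d_0$.

### D.1 Two measures with matching moments

The function $h$ of Appendix B.2 has a corner at $1$. Quantitatively,
$$h(x)\ge h(1)-\tfrac2e(x-1)+\tfrac1e(x-1)_+\qquad(x\ge0).\tag{16}$$
On $[0,1]$ this is convexity of $h(x)=2e^{-x}$. On $[1,2]$ it follows from $|h'(x)|=2(x-1)e^{-x}\le1/e$. For $x\ge2$ it follows from $h(x)\ge h(1)/x$.

**Lemma 8.** *There are probability measures $\mu_+,\mu_-$ on $I=[\frac12,\frac12+L]$ whose moments agree up to order $N=\lceil400L\rceil$, and such that $\int h\,d\mu_+-\int h\,d\mu_-\ge c/\sqrt L$.*

*Proof.* Let $E$ be the error of the best uniform approximation to $h$ on $I$ by polynomials of degree at most $N$. By the Hahn–Banach and Riesz theorems, there are probability measures with matching moments whose integrals of $h$ differ by $2E$. It remains to bound $E$ from below.

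Put $\lambda(\phi)=\frac12+\frac L2(1-\cos\phi)$ and $H=h\circ\lambda$. Since $|\lambda'|\le\sqrt{L\lambda}$, the function $H$ is $C\sqrt L$-Lipschitz. Convolution with the Jackson kernel gives an even trigonometric polynomial $Q$ of degree at most $N$ with
$$\|Q-H\|_\infty\le C\sqrt L/N,\qquad\|Q'\|_\infty\le C\sqrt L .$$
Let $\Pi$ be the best polynomial approximant composed with $\lambda$. Since $Q$ is a polynomial in $\lambda$, we have $\|\Pi-H\|_\infty=E\le\|Q-H\|_\infty$. Bernstein's inequality for trigonometric polynomials gives
$$\|\Pi''\|_\infty\le N\|Q'\|_\infty+N^2\|\Pi-Q\|_\infty\le CL^{3/2}.$$

Let $\phi_0\in(0,\pi/2]$ satisfy $\lambda(\phi_0)=1$. Then $\lambda'(\phi_0)\ge\sqrt L/2$ and $|\lambda''|\le L/2$. By (16), for $s>0$,
$$c\sqrt L\,s-CLs^2\le H(\phi_0+s)+H(\phi_0-s)-2H(\phi_0)\le4E+CL^{3/2}s^2 .$$
Taking $s$ to be a small multiple of $1/L$ gives $E\ge c/\sqrt L$. ∎

### D.2 Proof of Theorem 4 for large $d$

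Put $k=\lfloor d/4\rfloor$, $k'=\lfloor k/6\rfloor$, $M=\lceil3m\rceil$ and $\varepsilon=k/(mL)$. Errors of order $\varepsilon$ are negligible against the target $k/(m\sqrt L)$.

**The priors.** Following the reweighting of Wu and Yang (2016), let $\nu_\pm(d\lambda)=\mu_\pm(d\lambda)/(2\lambda)$ on $I$, with the remaining mass at $0$. These measures have mean $1/2$ and the same first $N$ moments. Assign weights $\lambda_j$ to symbols as follows:

- $k$ symbols have weight $1$;
- $k'$ symbols have weight $1/2$;
- $k'$ symbols have i.i.d. weights from $\nu_\pm$;
- one further symbol, numbered $0$, has weight $m-k-k'$.

This uses at most $l$ symbols. Let $Z$ be the total weight and put $p_j=\lambda_j/Z$. Define
$$f_\pm(x)=\mathbb E\sum_{j\ge1}\lambda_jh(\lambda_jx)=kh(x)+\frac{k'}2h(x/2)+\frac{k'}2\int h(\lambda x)\,\mu_\pm(d\lambda).$$
Then $f_\pm(1)\le3k/e$, and Lemma 8 gives $f_+(1)-f_-(1)\ge c_1k/\sqrt L$ for an absolute $c_1>0$.

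The last two terms of $f_+$ are non-increasing. Since $h(\lambda x)\ge h(\lambda)/x$ for $x\ge1$, together they fall by at most $2k'(x-1)\le k(x-1)/e$ between $1$ and $x$. Thus (16) gives a supporting line:
$$\frac{f_+(t/m)}m\ge\ell(t):=\frac1m\Big[f_+(1)-\frac{2k}e\Big(\frac tm-1\Big)\Big]\quad(t\ge0),\qquad \ell(M)\le0.\tag{17}$$

Call the weights *typical* if
$$|Z-m|\le k/L\quad\text{and}\quad\Big|\sum_{j\ge1}\lambda_jh(\lambda_jx)-f_\pm(x)\Big|\le k/L\ \text{ for all }x\in[0,4].$$
The functions involved are $CkL^2$-Lipschitz, and the variances are at most $CkL^2$. Chebyshev's inequality on a grid of $\mathcal O(L^3)$ points shows that the weights are typical with probability at least $1-CL^7/k$. Let $\Pi_\pm$ be the law of $P$ conditioned on typical weights.

**The priors are hard to distinguish.** Before conditioning, consider counts that are independent $\mathrm{Poi}(16\lambda_j)$ variables given the weights. For a random weight we have $16\lambda_j\le24L$. Expanding the Poisson probabilities in powers of $\lambda_j$ and cancelling the matching moments shows that the two laws of its count differ in total variation by at most
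$$\sum_{r>N}(48L)^r/r!\le2e^{-400L}.$$
Since $Z\ge m/2$, the total count is at least $M$ except with probability $e^{-cm}$. Given the weights and the total count, listing the counted symbols in random order produces i.i.d. samples from $P$. Consequently, under $\Pi_+$ and $\Pi_-$, the laws of the first $M$ samples differ in total variation by at most
$$2k'e^{-400L}+2e^{-cm}+CL^7/k\le C/L .$$

Draw all arms independently from $\Pi_-$, and choose an arm $i$ with $\mathbb ET_i\le m$. Now change the prior of this arm to $\Pi_+$. The variable $\min\{T_i,M\}$ depends on its stream only through the first $M$ samples. Under the new prior, therefore,
$$\mathbb E\min\{T_i,M\}\le m+Cm/L.\tag{18}$$

**The oracle's risk.** For typical weights, $\max_{j\ge1}p_j\le3L/m$ and $\bar p:=\sum_{j\ge1}p_j\le Ck/m$. Both $\sum_{j\ge1}p_j^2$ and $\sum_{j\ge1}|p_j-\lambda_j/m|$ are $\mathcal O(\varepsilon)$. By (11) and the Lipschitz property of $g$,
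$$\sum_{j\ge1}g_j(t)/t=f_\pm(t/m)/m+\mathcal O(\varepsilon)\qquad(1\le t\le M).\tag{19}$$
For $t\ge m/2$, symbol $0$ adds at most $\sqrt{\bar p/t}\le C\varepsilon$ to $\gamma(t)$.

Let $\zeta=c_2/\sqrt L$ for a small absolute $c_2$. Give $\lfloor m(1+\zeta)\rfloor$ samples to arm $i$ and $\lfloor m(1-\zeta)\rfloor$ to each other arm. This uses at most $n$ samples. The middle term of $f_+$ equals $k'e^{-x/2}$ near $1$, so
$$f_+(1+\zeta/2)\le f_+(1)-ck\zeta .$$
For small enough $c_2$, we also have
$$f_-(1-2\zeta)\le\frac{f_-(1)}{1-2\zeta}\le f_+(1)-\frac{c_1k}{2\sqrt L}.$$
Hence every instance in the support of the prior satisfies
$$\gamma^*\le\frac{f_+(1)}m-\frac{ck}{m\sqrt L}+C\varepsilon.\tag{20}$$

**The scheme's risk.** Fix typical weights for arm $i$, and let $S(t)=2\sum_{j\ge1}(p_j-\hat p_j(t))_+$. Then $S(t)\le D_i(t)$, and $\mathbb ES(t)\ge\ell(t)-C\varepsilon$ for $t\le M$ by (17) and (19). The Efron–Stein inequality gives $\operatorname{Var}S(t)\le C\bar p/t$.

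We make this bound uniform in $t$. Put $t_1=\lfloor m/(4L)\rfloor$. For $t\le t_1$ we have $tp_j<1$ for all $j\ge1$. So $S(t)$ is twice the mass of the unseen symbols $j\ge1$, and is non-increasing on $[1,t_1]$. For any $t\le t'$, monotonicity of the counts gives
$$S(t)\ge S(t')-2\bar p\,(t'/t-1).$$

Take a grid of $\mathcal O(L^2)$ integers from $t_1$ to $M$ with gaps at most $m/L^2$. Each $t\le M$ then has a grid point $t'\ge t$ with $S(t)\ge S(t')-C\varepsilon$ and $\ell(t)\le\ell(t')+C\varepsilon$. Summing standard deviations over the grid gives
$$\mathbb E\max_{t\le M}(\ell(t)-D_i(t))_+\le C\varepsilon+CL^2\sqrt{kL}/m\le C\varepsilon .$$

Now average over the prior. Since $\ell(M)\le0$ and $\ell$ is affine and decreasing, (18) yields
$$\mathbb ED_i(T_i)\ge\mathbb E\,\ell(\min\{T_i,M\})-C\varepsilon\ge f_+(1)/m-C\varepsilon .$$
By (20), the average regret is at least $ck/(m\sqrt L)-Ck/(mL)$. This proves the theorem for $d\ge d_0$. ∎

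### D.3 A lower bound of order $K/n$ with two symbols

We use the following observation twice. Suppose that an arm is $\mathrm{Ber}(0)$ and receives $\bar T$ pulls on average. Replace it by $\mathrm{Ber}(p')$. With probability at least $1-p'\bar T$, the run is unchanged and the arm shows only zeros. The risk on the new instance is therefore at least
$$2p'(1-p'\bar T).\tag{21}$$

**Case 1: $K\ge64$.** When all arms are $\mathrm{Ber}(0)$, one of them has $\bar T\le m$. Taking $p'=1/(2m)$ in (21) gives risk at least $1/(2m)$. The oracle can give this arm $n-K+1\ge n/2$ samples, so $\gamma^*\le2/(m\sqrt K)\le1/(4m)$. The regret is at least $1/(4m)$.

**Case 2: $K<64$.** We may assume that the regret is at most $1/\sqrt m$ on every Bernoulli instance, since otherwise we are done. Uniform allocation shows that $\gamma^*\le2/\sqrt m$, so the risk is at most $3/\sqrt m$ on all these instances.

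Let arm 1 be $\mathrm{Ber}(p)$ and let the others be $\mathrm{Ber}(0)$. Applying (21) to arm 2 with $p'=3/\sqrt m$ gives, for every $p$,
$$\mathbb E_p[n-T_1]\ge\mathbb E_pT_2\ge\sqrt m/6.\tag{22}$$

We show that optional stopping cannot recover these lost samples. Give $p$ the uniform prior. After $k$ ones in $T=T_1$ pulls, the posterior is $\mathrm{Beta}(k+1,T-k+1)$, whatever the scheme. Let $f$ be its density, $\mu=(k+1)/(T+2)$ its mean, and $x=k/T$ its mode. Put $\bar v=\mu(1-\mu)$, and note that $T\bar v\ge2/9$. We claim that
$$\int_0^1|p-x|f(p)\,dp\ge\sqrt{\frac{2\bar v}{\pi T}}\;e^{-C/(T\bar v)}\ge\sqrt{\frac{2\bar v}\pi}\,\Big(T+\frac{C'}{\bar v}\Big)^{-1/2}.\tag{23}$$

The second inequality holds because $1/(T\bar v)$ is bounded. For $k\in\{0,T\}$, the first holds because the integral equals $1/(T+2)$ and $T\bar v\le1$.

For $0<k<T$, the identity $(p(1-p)f)'=(T+2)(\mu-p)f$ gives
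$$\int|p-x|f=\frac{2x(1-x)f(x)}{T+2}+(\mu-x)\int\operatorname{sgn}(p-x)f .$$
The last term is non-negative, because the median of a beta law with both parameters above one lies between its mode and its mean (Groeneveld and Meeden, 1977). Stirling's formula gives
$$f(x)\ge(T+1)\,(2\pi Tx(1-x))^{-1/2}\,e^{-1/(12Tx(1-x))}.$$
Together with $\bar v/(x(1-x))\le\min\{4,e^{1/(Tx(1-x))}\}$, this proves (23).

Put $s(p)=\sqrt{2p(1-p)/\pi}$. Jensen's inequality gives $s(\mu)\ge\mathbb E[s(p)\mid\text{data}]$ and $\mathbb E\bar v^{-1/2}\le\int_0^1(p(1-p))^{-1/2}dp=\pi$. Apply the tangent bound $y^{-1/2}\ge n^{-1/2}+\frac12n^{-3/2}(n-y)$ to (23). Since the loss is $2|p-x|$, using (22) we obtain
$$\int_0^1\mathbb E_pD_1(T_1)\,dp\ge\Big(\frac2{\sqrt n}+\frac{\sqrt m}{6n^{3/2}}\Big)\int_0^1s(p)\,dp-\frac C{n^{3/2}} .$$

The oracle can give arm 1 all but $K-1<63$ samples. By (9), its average risk is at most $2n^{-1/2}\int_0^1s(p)\,dp+Cn^{-3/2}$. The average regret is therefore at least $(c\sqrt m-C)\,n^{-3/2}$. Since $n<64m$, this is at least $c/m$ once $m\ge m_0$. ∎
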